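# Uncertainty Directed Trial Designs with Ineffective Treatments: A Chi-Square Law with Three Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian uncertainty directed (BUD) design for testing favors the arms that are expected to reveal most about which treatments work. We ask what such a design does when treatments do not work. With a known reference response rate, we derive the joint null limit of the allocation proportions and Wald statistics. For the myopic design with quadratic entropy this limit has a closed form. As the number of arms grows, with or without a concurrent control, the squared Wald statistic becomes chi-square with three degrees of freedom, and a nominal 5% test rejects with probability 27.9%. With randomization exponent $h$, a small nominal level $\alpha$ is multiplied by about $\frac{2h}{1+h}\log(1/\alpha)$. Recalibration is costly. If a controlled trial contains one ineffective arm, the best test of an effective arm needs $\alpha^{-2h/(1+h)+o(1)}$ patients, whereas balanced randomization needs $O(\log(1/\alpha))$.

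**Keywords:** Multi-arm clinical trials, Response-adaptive designs, Type I error, Brownian motion.

## 1 Introduction

We study Bayesian uncertainty directed (BUD) trials in which some or all treatments have no effect. BUD designs were introduced by Ventz, Cellamare, Bacallado and Trippa [1]. They randomize each patient with probabilities proportional to a power of the expected gain in an information measure. For trials that test efficacy, the measure is built from the asymmetric entropy $p-p^\beta$ of the posterior probability $p$ of a positive effect.

When the effect is zero, $p$ never settles, and the design keeps reacting to noise however large the trial is. The simulations in [1] show a trace of this. In the null scenario of their Table 3, an arm enrolls on average 49 patients from its target group, with standard deviation 30. Under balanced randomization the figures are 50 and 7. We identify the law of such fluctuations in the single-population version of the design, and derive the consequences for size and power.

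The asymptotic theory in [1] and in Bonsaglio et al. [2] treats sums of posterior variances of the arm parameters. For those measures the allocation proportions have deterministic limits and Wald statistics are asymptotically normal. Random limits are known for Thompson sampling [3, 4, 5]. Han [6] characterizes its limit under ties as the invariant law of a stochastic differential equation, with quantiles obtained by simulation. We are not aware of an earlier closed form for the non-Gaussian null limit of a fully sequential multi-arm design with noisy outcomes. The mechanism here is related to repeated significance testing [7], although the total sample size is fixed. The logarithmic enrollment in Theorem 5 has an analogue for expected improvement [8].

We borrow several probabilistic ideas. Theorem 2 uses a mixture martingale of Robbins and Siegmund [9], and the one-arm exit time in it is known from the method of images; see Deaconu and Herrmann [10, Proposition 2.2]. The size-biased arm in Theorem 1 parallels an identity of Pitman and Yor [11] for excursion lengths. The proofs also use Rubin's exponential clocks [12], a local rescaling in the manner of Pickands [13], and an identity of Dufresne [14].

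Section 2 defines the designs. Section 3 treats trials with a known reference rate, and Section 4 treats trials with a concurrent control. Section 5 discusses the scope of the results. The longer proofs are in the appendix.

## 2 BUD Designs for Testing

**Model.** There are $K$ experimental arms, $T$ patients and binary outcomes. The response rates $\theta_1,\dots,\theta_K$ have independent uniform priors and are compared with a rate $\theta_0$. In a *controlled trial*, $\theta_0$ has an independent uniform prior and patients can be assigned to arm $0$. In a *reference-rate trial*, $\theta_0$ is known and there is no control arm.

The true rates are $\vartheta_a\in(0,1)$. We write $\vartheta=\vartheta_0$ and $\sigma^2=\vartheta(1-\vartheta)$. The *global null* is $\vartheta_a=\vartheta$ for all $a$.

**Information metric.** Let $\Sigma_t$ be the data on the first $t$ patients, and let $p_a=P(\theta_a>\theta_0\mid\Sigma_t)$. For $\beta\ge2$ put
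$$u(\Sigma_t)=-\frac{4\pi}{\beta(\beta-1)}\sum_{a=1}^K\big(p_a-p_a^\beta\big).\tag{1}$$
This is the testing metric of [1, Sections 4 and 5] for one population and one endpoint. The simulations in Section 4 of [1] use $\beta=2,6,8$. The constant factor does not affect the design.

**Randomization.** Let $\Delta_t(a)$ be the expected increment of $u$ if the next patient receives arm $a$. The design is
$$P(A_{t+1}=a\mid\Sigma_t)\propto\Delta_t(a)^h,\qquad 0<h\le\infty.\tag{2}$$
The case $h=\infty$ is the myopic design, with ties broken uniformly at random. We put $q=h/(1+h)$, with $q=1$ for $h=\infty$.

Let $N_{a,T}$ and $\hat\theta_a$ be the final sample size and sample mean of arm $a$. The Wald statistic is
$$\hat Z_{a,T}=\frac{\hat\theta_a-\hat\theta_0}{\sqrt{\hat\theta_a(1-\hat\theta_a)/N_{a,T}+\hat\theta_0(1-\hat\theta_0)/N_{0,T}}},$$
set to zero when undefined. In a reference-rate trial, $\hat\theta_0=\vartheta$ and $N_{0,T}=\infty$.

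### 2.1 A Brownian Clock for One Arm

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. In a reference-rate trial, an arm with $n$ patients and Wald statistic $z$ has gain close to $g(z)/n$ (Lemma 1), where
$$g(z)=\Phi(z)^{\beta-2}e^{-z^2}.$$
An arm therefore almost stops enrolling when its statistic is large.

Let $B$ be a standard Brownian motion and $X(r)=B(r)/\sqrt r$. Define
$$G(r)=\Big[\int_0^r\Big(\frac{v}{g(X(v))}\Big)^h dv\Big]^{1-q}\quad(h<\infty),\qquad G(r)=\sup_{0<v\le r}\frac{v}{g(X(v))}\quad(h=\infty).\tag{3}$$
The process $G$ is continuous and nondecreasing. It satisfies $G(r)\ge r/2$ because $g\le1$, and $G(0+)=0$ by the law of the iterated logarithm. Put
$$\tau(s)=\inf\{r:G(r)>s\},\qquad \tau=\tau(1),\qquad Z^\star=X(\tau),\qquad \tau^\circ=1/G(1).$$

For $c>0$, the process $(X(cr),G(cr)/c)_{r>0}$ has the same law as $(X,G)$. Hence $P(\tau<r)=P(G(r)>1)=P(\tau^\circ<r)$, so $\tau$ and $\tau^\circ$ have the same distribution.

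## 3 Multi-Arm Trials with a Known Reference Rate

### 3.1 Asymptotic Allocation Proportions and Wald Statistics

**Theorem 1.** *In a reference-rate trial under the global null, $(N_{a,T}/T,\hat Z_{a,T})_{a\le K}$ converges in distribution as $T\to\infty$. The limit $(\rho_a,Z_a)_{a\le K}$ is generated as follows.*

1. *Draw independent copies $\tau_1,\dots,\tau_K$ of $\tau$, and set $\rho_a=\tau_a/\sum_b\tau_b$.*
2. *Select one arm $J$, choosing $a$ with probability $\rho_a$.*
3. *Draw the $Z_a$ conditionally independently. For $a\ne J$ use the law of $Z^\star$ given $\tau=\tau_a$. For $a=J$ use the law of $B(1)$ given $\tau^\circ=\tau_a$.*

**Remark 1.** Let $w(x)=E[x/(x+\tau_2+\dots+\tau_K)]$, so that $Ew(\tau)=1/K$. Then
$$P(Z_1\in A)=E\big[1-w(\tau);\,Z^\star\in A\big]+E\big[w(\tau^\circ);\,B(1)\in A\big].\tag{4}$$
In particular, the law of $Z_1$ is within $1/K$ of that of $Z^\star$ in total variation.

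For $\beta=2$, the design reduces the sum of the posterior variances of the indicators of a positive effect. Its myopic version can be solved exactly.

**Theorem 2.** *Let $\beta=2$ and $h=\infty$. Then $Z^\star$ has density $z^2\phi(z)$ and $\tau=\exp\{-(Z^\star)^2\}$. In Theorem 1,*
$$\rho_a=\frac{e^{-W_a}}{\sum_b e^{-W_b}},\qquad W_1,\dots,W_K\ \text{independent }\chi^2_3 .$$
*For $a\ne J$, $Z_a=\pm\sqrt{W_a}$ with independent fair signs, while $Z_J$ is uniform on $[-\sqrt{W_J},\sqrt{W_J}]$.*

*Proof.* The process $\tilde B(v)=vB(1/v)$ is a Brownian motion, and $\sqrt{G(1)}=\sup_{v\ge1}M(v)$, where
$$M(v)=v^{-1/2}e^{\tilde B(v)^2/(2v)}=\frac1{\sqrt{2\pi}}\int e^{x\tilde B(v)-x^2v/2}\,dx.$$
Given $B(1)$, this is a continuous positive martingale on $v\ge1$. It tends to zero by the law of the iterated logarithm. By optional stopping it reaches $bM(1)$ with conditional probability $1/b$, for each $b\ge1$.

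Thus $\sup M=M(1)/U$, with $U$ uniform on $(0,1)$ and independent of $B(1)$, and
$$W:=-\log\tau^\circ=B(1)^2-2\log U\sim\chi^2_3.$$
The joint density of $(B(1),W)$ at $(z,y)$ is proportional to $e^{-y/2}\mathbf 1\{z^2<y\}$. So $B(1)$ is uniform on $[-\sqrt W,\sqrt W]$ given $W$.

Finally, continuity gives $\tau e^{(Z^\star)^2}=1$, and $\tau$ has the law of $\tau^\circ$. Hence $(Z^\star)^2\sim\chi^2_3$, and its sign is independent and fair by symmetry. ∎

**Example 1 (The usual 5% test).** In the setting of Theorem 2, both $1-w(e^{-W})$ and $\mathbf 1\{W>1.96^2\}$ increase with $W$, so they are positively correlated. By (4),
$$P(|Z_1|>1.96)\ge(1-1/K)\,P(\chi^2_3>1.96^2),\qquad P(\chi^2_3>1.96^2)\approx0.279.$$
The limiting type I error for a single comparison exceeds 13.9% with two arms and 20.9% with four. It tends to 27.9% as $K$ grows.

**Remark 2.** The LSA algorithm of Tao et al. [15], with tuning constant $1/(2\sigma^2)$, samples the arm that maximizes $e^{-z^2}/n$. The same proofs give it the limit in Theorem 2 when all arms are at the threshold.

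### 3.2 Type I Error of Randomized Designs

At small significance levels, the inflation depends only on the randomization exponent.

**Theorem 3.** *Suppose $h<\infty$ or $\beta=2$. As $z\to\infty$, $P(Z^\star>z)\sim q\,z^2\bar\Phi(z)$. The same holds for $Z_1$, for every $K\ge2$. Therefore, in a reference-rate trial under the global null,*
$$\lim_{T\to\infty}P\big(\hat Z_{1,T}>\Phi^{-1}(1-\alpha)\big)\sim 2q\,\alpha\log(1/\alpha)\qquad(\alpha\to0).$$

## 4 Controlled Multi-Arm Trials

### 4.1 Trials with Many Arms

A concurrent control makes the gains of the arms dependent. With many arms, however, the control receives far more patients than any one experimental arm, while its share of the trial vanishes.

**Theorem 4.** *Consider controlled trials under the global null, with $K\to\infty$ and $n=T/K\to\infty$ at arbitrary rates. Then*
$$(N_{1,T}/n,\ \hat Z_{1,T})\Rightarrow(\tau/E\tau,\ Z^\star).$$
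*For $\beta=2$ and $h=\infty$, this gives $\hat Z_{1,T}^2\Rightarrow\chi^2_3$ and $N_{1,T}/n-3^{3/2}e^{-\hat Z_{1,T}^2}\to0$ in probability.*

**Example 2 (The cost of a valid test).** Take $\beta=2$ and $h=\infty$ in Theorem 4. Consider the alternative $\vartheta_1=\vartheta+\delta\sigma/\sqrt n$, with $\delta>0$ and the other arms ineffective.

The assignment probabilities cancel from the likelihood ratio of the whole trial. By Theorem 4 and a Taylor expansion, this ratio converges in law under the null to
$$\Lambda=\exp(vZ^\star-v^2/2),\qquad v=3^{3/4}\delta\,e^{-(Z^\star)^2/2}.$$
Since $\tau$ is bounded, optional stopping gives $E\Lambda=1$, so the likelihood ratios are uniformly integrable. Consequently, any test of asymptotic level $\alpha$ has asymptotic power at most $\alpha\max\Lambda$.

Power $\alpha e^b$, with $b>0$, thus requires a value $z$ of $Z^\star$ at which $z\ge b/v+v/2$. Now $3^{3/2}\delta^2=v^2e^{z^2}$, and minimizing $v^2\exp\{(b/v+v/2)^2\}$ over $v$ yields
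$$3^{3/2}\delta^2\ge2\big(\sqrt{1+b^2}-1\big)\exp\big(b+\sqrt{1+b^2}\big).\tag{5}$$

For 80% power at one-sided level 2.5%, we have $b=\log32$ and $\delta^2>1183$. Balanced randomization attains this power at $\delta^2=2(1.960+0.842)^2\approx15.7$. For a given effect, $\delta^2$ is proportional to $T$. In this limit the BUD trial therefore needs **more than 75 times as many patients**, whatever test is used.

### 4.2 Trials with a Fixed Number of Arms

Both effects appear already with two experimental arms. Write $\operatorname{kl}$ for the Bernoulli Kullback–Leibler divergence.

**Theorem 5.** *Consider a controlled trial with fixed $K\ge2$ and $\vartheta_2=\vartheta$. The rates of any further arms are arbitrary.*

*(i) Suppose $\vartheta_1=\vartheta$, and that $h<\infty$ or $\beta=2$. There is $c>0$ such that, for all small $\alpha$,*
$$\liminf_{T\to\infty}P\big(\hat Z_{1,T}>\Phi^{-1}(1-\alpha)\big)\ge c\,\alpha\log(1/\alpha).$$

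*(ii) Suppose $\vartheta_1>\vartheta$. Then, almost surely,*
$$N_{1,T}\sim\frac{\log T}{2q\operatorname{kl}(\vartheta_1,\vartheta)}.$$
*Fix a target power in $(0,1)$. Let $\alpha_T$ be the infimum of the sizes of tests of $\vartheta_1\le\vartheta_0$ that have at least this power at the true rates. Then $\alpha_T=T^{-1/(2q)+o(1)}$.*

Thus level $\alpha$ requires $T=\alpha^{-2q+o(1)}$ patients, and the exponent does not depend on the size of the effect. Under balanced randomization, Hoeffding's inequality shows that $O(\log(1/\alpha))$ patients suffice.

## 5 Discussion

The testing metric directs patients to arms whose effect has an uncertain sign. An ineffective arm can absorb patients indefinitely, because its sign is never resolved. Its presence lets the design pause any other arm as soon as that arm looks convincing. This preserves chance extremes on ineffective arms and limits the evidence collected on effective ones.

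Calibration by simulation, such as the bootstrap used in [1], addresses the size of a test. It cannot recover the power lost in Example 2 and Theorem 5(ii), since those bounds hold for every test. Lowering $h$ improves both the inflation factor in Theorem 3 and the sample size exponent. Raising $\beta$ changes neither. Assigning a fixed fraction of patients by balanced randomization restores a sample size of order $\log(1/\alpha)$.

The results are asymptotic and concern one population and one endpoint. They do not contradict the power gains reported in [1] for a biomarker model at the 10% level. For controlled trials with fixed $K$, we have proved a lower bound on the inflation, but have not identified the null limit law or the sharp constant.

## References

1. S. Ventz, M. Cellamare, S. Bacallado, L. Trippa. Bayesian uncertainty directed trial designs. *J. Amer. Statist. Assoc.* 114 (2019), 962–974. arXiv:1806.11370.
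2. M. Bonsaglio, S. Fortini, S. Ventz, L. Trippa. Approximating the operating characteristics of Bayesian uncertainty directed trial designs. arXiv:2105.11177.
3. A. Kalvit, A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.
4. X. Kuang, S. Wager. Weak signal asymptotics for sequentially randomized experiments. arXiv:2101.09855.
5. L. Fan, P. W. Glynn. Diffusion approximations for Thompson sampling in the small gap regime. arXiv:2105.09232.
6. Q. Han. Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.
7. P. Armitage, C. K. McPherson, B. C. Rowe. Repeated significance tests on accumulating data. *J. Roy. Statist. Soc. A* 132 (1969), 235–244.
8. I. O. Ryzhov. On the convergence rates of expected improvement methods. *Oper. Res.* 64 (2016), 1515–1528.
9. H. Robbins, D. Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41 (1970), 1410–1429.
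10. M. Deaconu, S. Herrmann. Hitting time for Bessel processes: walk on moving spheres algorithm (WoMS). *Ann. Appl. Probab.* 23 (2013), 2259–2289.
11. J. Pitman, M. Yor. Arcsine laws and interval partitions derived from a stable subordinator. *Proc. London Math. Soc.* 65 (1992), 326–356.
12. B. Davis. Reinforced random walk. *Probab. Theory Related Fields* 84 (1990), 203–229.
13. J. Pickands. Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145 (1969), 51–73.
14. D. Dufresne. The distribution of a perpetuity, with applications to risk theory and pension funding. *Scand. Actuar. J.* (1990), 39–79.
15. C. Tao, S. Blanco, J. Peng, Y. Zhou. Thresholding bandit with optimal aggregate regret. arXiv:1905.11046.
16. J. D. Cook. Exact calculation of beta inequalities. Technical report, M. D. Anderson Cancer Center, 2005.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line. Each arm $j$ has its own independent sequence of outcomes. Let $\hat\theta_j(m)$ be the mean of the first $m$, with $\hat\theta_j(0)=\vartheta$, and put $z_j(m)=\sqrt m\,(\hat\theta_j(m)-\vartheta)/\sigma$.

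### A.1 Information Gains

Consider a stage with $n_j$ patients on arm $j$, and write $z_j=z_j(n_j)$. The posterior of $\theta_j$ is Beta$(x_j,y_j)$, with $x_j+y_j=n_j+2$ and density $f_j$. Put
$$D_a=E[\theta_0(1-\theta_0)f_a(\theta_0)\mid\Sigma],\qquad R=E[(\theta_0-\vartheta)^2\mid\Sigma].$$
Let $\Delta^a(j)$ be the contribution of the $a$th summand of (1) to the gain of arm $j$. Then $\Delta(a)=\Delta^a(a)$ and $\Delta(0)=\sum_a\Delta^a(0)$.

**Lemma 1.** *Let $j=a$, or $j\in\{a,0\}$ in a controlled trial.*

*(a) We have $c\,p_a^{\beta-2}D_a^2\le x_jy_j\Delta^a(j)\le CD_a^2$ and $D_a^2\le x_jy_j/(n_j+3)\le n_j+1$. In particular, $\Delta^a(j)\le C/(n_j+1)$.*

*(b) In a controlled trial,*
$$\Delta^a(j)\ge c\,\frac{\min(n_a,n_0)+1}{(n_j+1)^2}\,e^{-C(z_a^2+z_0^2)}.$$

*(c) For any distribution of $\theta_0$ with $(n_a+1)R\le c$, we have $\Delta(a)\ge ce^{-Cz_a^2}/(n_a+1)$. If $n_a\to\infty$, $n_aR\to0$ and $z_a$ is bounded, then $n_a\Delta(a)\sim g(z_a)$.*

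*(d) In a controlled trial put $\omega=n_a/n_0$ and $\zeta=(z_a-z_0\sqrt\omega)/\sqrt{1+\omega}$. If $n_a\to\infty$ with $z_a,z_0,\omega$ bounded, then $n_a\Delta(a)\sim g(\zeta)/(1+\omega)$.*

*Proof.* We have $[v(1-v)f_j(v)]'=(x_j-(x_j+y_j)v)f_j(v)$. Integrating this identity shows that a success on arm $a$ changes $p_a$ by $D_a/x_a$, and a failure changes it by $-D_a/y_a$. On the control the changes are $-D_a/x_0$ and $D_a/y_0$. These are the recurrences of [16].

The increment $p_a'-p_a$ therefore has mean zero and variance $D_a^2/(x_jy_j)$. Taylor's formula gives
$$\Delta^a(j)=4\pi\,E\Big[(p_a'-p_a)^2\int_0^1\big((1-s)p_a+sp_a'\big)^{\beta-2}(1-s)\,ds\Big].\tag{6}$$
The integral lies between $p_a^{\beta-2}/\beta$ and $1/2$. The derivative identity also gives
$$v(1-v)f_j(v)\le(x_j+y_j)\operatorname{sd}(\theta_j\mid\Sigma)=\sqrt{x_jy_j/(n_j+3)}.$$
In a controlled trial $D_a=\int v(1-v)f_af_0\,dv$ is symmetric in the two arms, so (a) follows for both values of $j$.

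Next,
$$f_j(v)=f_j(\hat\theta_j)\,e^{-n_j\operatorname{kl}(\hat\theta_j,v)},\qquad c\sqrt{n_j+1}\le f_j(\hat\theta_j)\le n_j+1.\tag{7}$$
The lower bound holds because $\hat\theta_j$ is the mode and the variance is at most $1/(n_j+1)$. The upper bound holds because $f_j/(n_j+1)$ is a binomial probability.

Let $\eta=\min(\vartheta,1-\vartheta)/2$. Since $\operatorname{kl}(x,v)\le(x-v)^2/(v(1-v))$,
$$f_j(v)\ge c\sqrt{n_j+1}\,e^{-Cz_j^2}\qquad\text{for }|v-\vartheta|\le\eta/\sqrt{n_j+1}.$$
It follows that $p_a\ge ce^{-C(z_a^2+z_0^2)}$ and $D_a\ge c\sqrt{\min(n_a,n_0)+1}\,e^{-C(z_a^2+z_0^2)}$. Together with (a), this proves (b).

If $(n_a+1)R\le\eta^2/8$, then $|\theta_0-\vartheta|\le\eta/(2\sqrt{n_a+1})$ with probability at least $1/2$. Hence $p_a\ge ce^{-Cz_a^2}$ and $D_a\ge c\sqrt{n_a+1}\,e^{-Cz_a^2}$. This proves the bound in (c).

For the limits, the density of $\sqrt{n_a}(\theta_a-\vartheta)/\sigma$ equals $\phi(\cdot-z_a)+o(1)$, uniformly and in $L^1$. This follows from Stirling's formula, unimodality and Scheffé's lemma. With $Y=\sqrt{n_a}(\theta_0-\vartheta)/\sigma$, we obtain
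$$p_a=E\Phi(z_a-Y)+o(1),\qquad D_a=\sigma\sqrt{n_a}\,\big(E\phi(z_a-Y)+o(1)\big).$$
By (6), $\Delta(a)\sim2\pi p_a^{\beta-2}D_a^2/(\sigma^2n_a^2)$. In (c), $Y\to0$ in probability. In (d), $Y$ is asymptotically $N(z_0\sqrt\omega,\omega)$, so the two expectations are $\Phi(\zeta)$ and $\phi(\zeta)/\sqrt{1+\omega}$, up to $o(1)$. ∎

### A.2 Clocks

Say that an arm with $m$ patients is in *state* $m$. Let $\xi_{j,m}$ be independent standard exponential variables, independent of the outcomes.

For $h<\infty$, run the trial in continuous time. Arm $j$ leaves state $m$ when the integral of $\Delta(j)^h$ over its time in that state reaches $\xi_{j,m}$. By lack of memory, the assignments follow (2). *Level* $\lambda$ means time $\lambda^{1+h}$.

For $h=\infty$, level $\lambda$ means the first stage at which all gains are below $1/\lambda$. In both cases $N_j[\lambda]$ denotes the state of arm $j$ at level $\lambda$.

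For a positive sequence $d$, define
$$G_{j,d}(k)=\Big(\sum_{m<k}\xi_{j,m}\,d(m)^{-h}\Big)^{1-q}\quad(h<\infty),\qquad G_{j,d}(k)=\max_{m<k}\frac1{d(m)}\quad(h=\infty).$$
We use four comparisons.

- **(C1)** If, between levels $\lambda_0$ and $\lambda$, arm $j$ has gain at least $d(m)$ whenever it is in state $m$, then $\lambda-\lambda_0\le G_{j,d}(N_j[\lambda]+1)$.
- **(C2)** If instead its gain is at most $d(m)$, then $G_{j,d}(N_j[\lambda])\le\lambda+G_{j,d}(N_j[\lambda_0]+1)$.
- **(C3)** Suppose that, up to level $\lambda$, whichever of arms $a$ and $0$ has the smaller state $m$ has gain at least $d(m)$. Then $\lambda\le G_{a,d}(k+1)+G_{0,d}(k+1)$, where $k=\min(N_a[\lambda],N_0[\lambda])$.
- **(C4)** Suppose that by level $\lambda$ arm $j$ has left every state of a nonempty set $\mathcal M$, and that its gain in those states was at most a number $d$. Then $\lambda\ge(\sum_{m\in\mathcal M}\xi_{j,m})^{1-q}d^{-q}$.

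For $h<\infty$, an arm can spend at most $\xi_{j,m}d^{-h}$ time units in state $m$ with gain at least $d$. It needs at least that long to leave the state if its gain stays at most $d$. Summing over states and using the subadditivity of $x^{1-q}$ proves the comparisons. For $h=\infty$, they hold because every assignment before level $\lambda$ has gain at least $1/\lambda$, while all gains at that level are smaller.

The variable $\xi_j^*=\sup_k k^{-1}\sum_{m<k}\xi_{j,m}$ is almost surely finite. For nonincreasing $d$,
$$G_{j,d}(k+1)\le\big(\xi_j^*(k+1)\big)^{1-q}d(k)^{-q}.\tag{8}$$

Apply (C4) and Lemma 1(a) with $\mathcal M=\{m:k/2\le m+1\le k\}$. The sum of the exponentials exceeds $k/4$ except with probability $e^{-ck}$. So there is $C_1$ such that, for $a\ge1$,
$$P(N_a[\lambda]\ge k\mid\text{all outcomes})\le e^{-ck}\qquad(k\ge C_1\lambda).\tag{9}$$
For the control, the same bound holds for $k\ge C_1K^q\lambda$.

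If $\vartheta_j=\vartheta$, then for every $A>0$, uniformly in $k\ge1$,
$$\max_{m\le k}\ e^{Az_j(m)^2}\Big(\frac{m+1}{k+1}\Big)^{1/4}=O_P(1),\qquad P\Big(\sup_{m\ge k}|\hat\theta_j(m)-\vartheta|>x\Big)\le\frac{\sigma^2}{kx^2}.\tag{10}$$
For the first claim, Hoeffding's maximal inequality bounds by $2e^{-\sigma^2y}$ the probability that $z_j(m)^2>y$ for some $m\in(2^{-i-1}k,2^{-i}k]$. Take $y=y_0+i\log2/(4A)$ and sum over $i\ge0$. The second claim is Doob's inequality for the reverse martingale $\hat\theta_j(m)$.

For given $L,M,\lambda\ge1$, call arm $j$ *good* if $\xi_j^*\le M$ and
$$e^{Cz_j(m)^2}\le M\big(\lambda/(m+1)\big)^{1/4}\qquad\text{for all }m\le L\lambda,$$
with $C$ from Lemma 1(b). By (10), an arm with rate $\vartheta$ is good with probability tending to one as $M\to\infty$, uniformly in $\lambda$.

**Lemma 2.** *Suppose arms $a$ and $0$ are good and $N_a[\lambda],N_0[\lambda]\le L\lambda$. Then $\min(N_a[\lambda/2],N_0[\lambda/2])+1\ge c\lambda$, and $\Delta^a(0)\ge c/\lambda$ between levels $\lambda/2$ and $\lambda$. The constant $c$ depends on $L$ and $M$, but not on $K$ or $\lambda$.*

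*Proof.* By Lemma 1(b), (C3) applies with $d(m)=c((m+1)\lambda)^{-1/2}$. At level $\lambda/2$, (C3) and (8) give $\lambda\le C(k+1)^{1-q/2}\lambda^{q/2}$. This is the first claim. Substituting it in Lemma 1(b) gives the second. ∎

For limits at a scale $n\to\infty$ we use Donsker's theorem and Skorokhod's representation, separately for each arm with rate $\vartheta$. Thus $\sqrt{m/n}\,z_a(m)$, at $m=\lfloor rn\rfloor$, converges to $B_a(r)$ locally uniformly in probability, where the $B_a$ are independent Brownian motions. Define $X_a$, $G_a$ and $\tau_a(\cdot)$ from $B_a$.

**Lemma 3.** *Let $d_n$ be random sequences with the following properties for all $0<\varepsilon<L$. With probability tending to one, $d_n(m)\ge ce^{-Cz_a(m)^2}/(m+1)$ for $m\le Ln$. Also $m\,d_n(m)/g(z_a(m))\to1$ in probability, uniformly on $\varepsilon n\le m\le Ln$. Then $G_{a,d_n}(\lfloor rn\rfloor)/n\to G_a(r)$ locally uniformly in probability.*

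*Proof.* By (8) and (10), the states $m\le\varepsilon n$ contribute $O_P(\varepsilon n)$ to the clock, and $G_a(\varepsilon)\to0$ as $\varepsilon\to0$. On $[\varepsilon,L]$, the function $1/(n\,d_n(\lfloor rn\rfloor))$ converges uniformly in probability to $r/g(X_a(r))$. For $h=\infty$, take running maxima. For $h<\infty$, integrate its $h$th power against $n^{-1}\sum_m\xi_{a,m}\delta_{m/n}$, which converges to Lebesgue measure by the law of large numbers. ∎

### A.3 Proof of Theorem 1

**Convergence.** The function $\tau_a(\cdot)$ is strictly increasing, and $G_a(r)=s$ exactly when $\tau_a(s-)\le r\le\tau_a(s)$. By scaling, the probability of a jump at $s$ does not depend on $s$. There are countably many jumps, so this probability is zero. By independence, almost surely no two of the $\tau_a(\cdot)$ jump at the same point.

Hence for every $t>0$ there is a unique vector $\rho(t)$ with
$$\sum_a\rho_a(t)=t,\qquad G_1(\rho_1(t))=\dots=G_K(\rho_K(t)).$$
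Its coordinates are positive and nondecreasing in $t$, and therefore Lipschitz.

In a reference-rate trial, the gain of arm $a$ in state $m$ is a function $d_a(m)$ of its own outcomes. For all $a,b$,
$$G_{a,d_a}(N_{a,T})\le G_{b,d_b}(N_{b,T}+1).$$
For $h<\infty$, this says that past assignments precede future ones. For $h=\infty$, it holds because arm $a$ had at least the gain of arm $b$ whenever it was chosen.

Apply Lemmas 1(c) and 3 with $n=T$. Along subsequences on which the convergence is almost sure, every limit point of $(N_{a,T}/T)_a$ equalizes the $G_a$. So $N_{a,T}/T\to\rho_a(1)$ and $\hat Z_{a,T}\to X_a(\rho_a(1))$ in probability.

**The limit law.** For $\mathbf r\in(0,\infty)^K$ put $|\mathbf r|=\sum_ar_a$. Let $F(\mathbf r)$ be a bounded measurable function of $(r_a/|\mathbf r|,X_a(r_a))_a$. By scaling, $EF(\rho(t))$ does not depend on $t$. Since $dt=\sum_jd\rho_j(t)$,
$$EF(\rho(1))=\sum_jE\int_1^e\frac{F(\rho(t))}{t}\,d\rho_j(t).$$

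Substitute $r=\rho_j(t)$ in the $j$th term. By independence, for almost every $r$ the value $G_j(r)$ is not a jump point of any other $\tau_a(\cdot)$. For such $r$, the vector $\rho(t)$ equals $\mathbf r^j(r)$, whose $j$th coordinate is $r$ and whose other coordinates are $\tau_a(G_j(r))$. Scaling by $r$ turns the $j$th term into
$$E\Big[F(\mathbf r^j(1))\int_0^\infty\frac{\mathbf 1\{1\le r|\mathbf r^j(1)|\le e\}}{r|\mathbf r^j(1)|}\,dr\Big]=E\,\frac{F(\mathbf r^j(1))}{|\mathbf r^j(1)|}.$$

Condition on $B_j$ and divide all coordinates by $G_j(1)$. Arm $j$ then carries a copy of $(\tau^\circ,B(1))$, and the other arms carry independent copies of $(\tau,Z^\star)$. The weight $1/|\mathbf r^j(1)|$ is the share of arm $j$. Since $\tau^\circ$ and $\tau$ have the same law, summing over $j$ gives the stated construction. ∎

### A.4 Proof of Theorem 3

For $h=\infty$ and $\beta=2$, the claim follows from Theorem 2 and (4), because $w(0+)=0$ when $K\ge2$. Let $h<\infty$.

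For bounded measurable $F$, scaling gives
$$EF(\tau,Z^\star)=E\int_1^eF\big(\tau(s)/s,X(\tau(s))\big)\frac{ds}s.$$
Substitute $s=G(r)$, scale by $r$, and integrate over $r$ as in A.3. The result is
$$EF(\tau,Z^\star)=E\big[F(\tau^\circ,B(1))\,G'(1)/G(1)\big].$$

Condition on $B(1)=z>0$. By time inversion, at $r=(1+s/z^2)^{-1}$ we have $X(r)=\ell\,(z+V_s/z)$, where $\ell=(1+s/z^2)^{-1/2}$ and $V$ is a standard Brownian motion. Put $\psi=-\log g$ and
$$I_z=\int_0^\infty(1+s/z^2)^{-h-2}\exp\Big\{h\big[\psi\big(\ell(z+V_s/z)\big)-\psi(z)\big]\Big\}\,ds.$$
Then $G(1)^{1+h}=g(z)^{-h}I_z/z^2$, and so
$$E[F(\tau);\,Z^\star\in dz]=\frac{z^2\phi(z)}{1+h}\,E\Big[\frac1{I_z}\,F\Big(\big(z^2g(z)^h/I_z\big)^{1-q}\Big)\Big]\,dz.\tag{11}$$

The function $\psi(x)=x^2-(\beta-2)\log\Phi(x)$ is convex. It satisfies $x^2\le\psi(x)\le C(1+x^2)$ and $|\psi'(x)|\le C(1+|x|)$, and $\psi'(x)=2x+o(1)$ as $x\to\infty$. The integrand of $I_z$ therefore tends to $e^{2hV_s-hs}$ as $z\to\infty$.

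To dominate it, write $\ell(z+V_s/z)=\ell z+(1-\ell)y$, with $y=\ell V_s/(z(1-\ell))$. Convexity and $1-\ell\ge\ell^2s/(2z^2)$ give
$$\psi\big(\ell(z+V_s/z)\big)-\psi(z)\le(1-\ell)\big(\psi(y)-z^2\big)\le C+CV_s^2/s-\tfrac14\min(s,z^2).$$
For $z\ge1$ we have $(1+s/z^2)^{-2}e^{-h\min(s,z^2)/4}\le C(1+s)^{-2}$. By the law of the iterated logarithm, $e^{ChV_s^2/s}$ is at most a random multiple of $s^{1/2}+s^{-1/2}$. Dominated convergence now gives, almost surely,
$$I_z\to I_\infty=\int_0^\infty e^{2hV_s-hs}\,ds.$$

For $s\le1$ and $z\ge1$, the tangent line at $z$ bounds the difference of the $\psi$ values below by $-C(1+|V_s|)$. Hence $1/I_z\le C\exp(C\sup_{s\le1}|V_s|)$, which is integrable.

Dufresne's identity [14] states that, for $a,b>0$, the integral $\int_0^\infty e^{aV_s-bs}ds$ has the law of $2/(a^2\Gamma)$, where $\Gamma$ is gamma with shape $2b/a^2$ and scale one. Thus $E[1/I_z]\to E[1/I_\infty]=h$. By (11), the density of $Z^\star$ is asymptotic to $qz^2\phi(z)$.

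Finally take $F=w$ in (11). Its argument tends to zero, so $E[w(\tau);Z^\star>z]=o(z^2\bar\Phi(z))$. The last term of (4) is at most $\bar\Phi(z)$. This proves the claim for $Z_1$. By (4) and (11), $Z_1$ has no positive atoms, so Theorem 1 and $\Phi^{-1}(1-\alpha)^2\sim2\log(1/\alpha)$ give the last assertion. ∎

### A.5 Proof of Theorem 4

**Step 1: size of the control arm.** As $K,\lambda\to\infty$, we claim that in probability
$$N_0[\lambda]/\lambda\to\infty,\qquad N_0[\lambda]/(K\lambda)\to0.\tag{12}$$

Fix $L\ge C_1$ and take $M$ large. By (9) and Markov's inequality, with probability arbitrarily close to one, the control is good and at least $K/2$ experimental arms are good and have $N_a[\lambda]\le L\lambda$. If also $N_0[\lambda]\le L\lambda$, then Lemma 2 gives $\Delta(0)\ge cK/\lambda$ between levels $\lambda/2$ and $\lambda$. By (C1) and (8),
$$\lambda/2\le\big(M(L\lambda+1)\big)^{1-q}\big(\lambda/(cK)\big)^q,$$
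which is false for large $K$. This proves the first limit.

For $h<\infty$, the second limit follows from the version of (9) for the control. For $h=\infty$, Lemma 1(a) gives $N_a[\lambda]\le C\lambda$ for $a\ge1$, and then $\Delta(0)\le CK\lambda/(x_0y_0)$ up to level $\lambda$. By the strong law, $x_0y_0/(n_0+1)^2$ is bounded below by a positive random variable. Hence $N_0[\lambda]=O_P(\sqrt K\lambda)$.

**Step 2: one experimental arm.** Fix $0<\varepsilon<s$. We have $R\le C((\hat\theta_0-\vartheta)^2+1/(n_0+1))$. By (10) and (12), there are numbers $\eta_n\to0$ such that, with probability tending to one, $nR\le\eta_n$ from level $\varepsilon n$ onward.

Let $d_n^-(m)$ and $d_n^+(m)$ be the infimum and supremum of the gain of arm $a$ in state $m$, over all distributions of $\theta_0$ with $nR\le\eta_n$. By Lemma 1(c), both sequences satisfy the hypotheses of Lemma 3. Now (C1), (C2) and (9) give
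$$s-\varepsilon-o_P(1)\le G_a\big(N_a[sn]/n\big)\le s+G_a(C_1\varepsilon)+o_P(1).$$
Let $\varepsilon\to0$. Since $\tau_a(\cdot)$ is almost surely continuous at $s$, we obtain $N_a[sn]/n\to\tau_a(s)$ in probability.

**Step 3: the final level.** The variables $N_a[sn]/n$, for $a\ge1$, are exchangeable. Their fourth moments are bounded by (9), and any two have independent limits. Their average therefore tends in $L^2$ to $E\tau(s)=sE\tau$.

By (12), the total enrollment at level $sn$ is $(sE\tau+o_P(1))T$. So for any $s<1/E\tau<s'$, the trial ends between levels $sn$ and $s'n$ with probability tending to one. It follows that $N_{1,T}/n\to\tau_1(1/E\tau)$ in probability.

By (10) and (12), $\hat Z_{1,T}=z_1(N_{1,T})+o_P(1)$, and scaling gives the stated limit. In the case of Theorem 2, $E\tau=Ee^{-W}=3^{-3/2}$. ∎

### A.6 Proof of Theorem 5(i)

We construct a high excursion of arm 1 that the design reaches but cannot pass. Fix a large $z$ and then let $T\to\infty$. Constants do not depend on $z$ or $T$. We discard events whose probability tends to zero with $T$.

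**Regular levels.** Call a level $\lambda$ *regular* if
$$\sum_jN_j[\lambda]\le C_0\lambda,\qquad N_0[\lambda]\ge\lambda/C_0,\qquad\sup_{m\ge\lambda/C_0}|\hat\theta_0(m)-\vartheta|\le C_0\lambda^{-1/2}.$$
By (9), (10) and Lemma 2 with $a=2$, we can choose $C_0$ so that each large level is regular with conditional probability at least $0.9$, given the outcomes of arm 1. After a regular level $\lambda$, with arm 1 in state $m$, the quantities in Lemma 1(d) satisfy
$$\omega\le Cm/\lambda,\qquad|z_0|\sqrt\omega\le C\sqrt{m/\lambda}.\tag{13}$$

**The excursion.** Use the scale $n=T/C_0$, and omit the index 1 from $B,X,G,\tau$. For constants $s_0,M,M'$, chosen in this order, put
$$r_0=\tau(s_0),\qquad r_1=r_0(1+z^{-2}),\qquad r_2=r_0(1+2z^{-2}),\qquad x=X(r_0).$$
Let $\mathcal E$ be the event on which:

- $z+2/z\le x\le z+1$ and $M^{-1}\le r_0z^{-2(1-q)}e^{qx^2}\le M$;
- $|B|\le1$ on $[0,r_0]$;
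- $X\ge z+1/z$ on $[r_0,r_2]$, and $X\ge x+M'/z$ on $[r_1,r_2]$.

For suitable $M=M(s_0)$, the first condition has probability at least $cz^2\bar\Phi(z)$. For $h<\infty$, this follows by restricting (11) to $1/2\le I_z\le2$ and scaling. For $h=\infty$, it follows from Theorem 2.

The first condition forces $r_0\le e^{-qz^2/2}$ for large $z$. Imposing the second therefore removes probability at most $2\exp(-e^{qz^2/2}/2)$.

By the strong Markov property, $X(r_0(1+s/z^2))=(x+V_s/z)/\sqrt{1+s/z^2}$ for an independent Brownian motion $V$. For $s\le2$ and bounded $V$, this equals $x+(V_s-s/2+o(1))/z$ as $z\to\infty$. So the third condition has conditional probability bounded away from zero. Altogether, $P(\mathcal E)\ge cz^2\bar\Phi(z)$.

Given $B$ and the outcomes of arm 1, the five levels
$$\lambda_1=r_0n/(2C_0),\qquad\lambda_2=z^2r_0n,\qquad n/2,\qquad n,\qquad C_0^2n$$
are all regular with probability at least $1/2$. Assume that they are, and that $\mathcal E$ holds. Then the trial ends between levels $n$ and $C_0^2n$.

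**Arm 1 reaches state $r_0n$ by level $n$.** Consider states $m\le r_0n$ between levels $n/2$ and $n$. There $|z_1(m)|\sqrt{m/n}\le2$. So (13) gives $|\zeta-z_1|\le C\sqrt{m/n}$, and hence $|\psi(\zeta)-\psi(z_1)|\le C$.

By Lemma 1(d), the gain is at least $c_1g(z_1(m))/m$ for $m\ge\varepsilon n$, where $c_1$ does not depend on $\varepsilon$ or $s_0$. By Lemma 1(c) and (10), the states below $\varepsilon n$ contribute $O_P(\varepsilon n)$ to the clock. If $N_1[n]<r_0n$, then (C1) and the proof of Lemma 3 give $n/2\le c_1^{-q}s_0n+o_P(n)$. The choice $s_0=c_1^q/4$ excludes this.

**It does not pass $r_1n$ by level $\lambda_2$.** The states in $[r_0n,r_1n]$ occur after level $\lambda_1$. There (13) gives $\zeta\ge cz$, so the gain is at most $2e^{-cz^2}/(r_0n)$. By (C4) and the law of large numbers, passing these states requires a level of at least
$$c\,r_0n\,z^{-2(1-q)}e^{cqz^2}.$$
This exceeds $\lambda_2$ for large $z$.

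**It does not pass $r_2n$ by level $C_0^2n$.** The states in $(r_1n,r_2n]$ occur after level $\lambda_2$. There (13) gives $\zeta\ge x+(M'-C)/z$, so the gain is at most $2e^{-x^2-2(M'-C)}/(r_0n)$. By (C4), passing these states requires a level of at least
$$c\,r_0n\,z^{-2(1-q)}e^{qx^2+2q(M'-C)}\ge cM^{-1}e^{2q(M'-C)}n.$$
This exceeds $C_0^2n$ if $M'$ is large enough.

Thus $r_0n\le N_{1,T}\le r_2n$, and $z_1(N_{1,T})\ge z+1/z-o_P(1)$. Since $r_2\le2e^{-qz^2/2}$, the bound (13) at level $n$ gives $\zeta>z+1/(2z)$. Finally $\hat Z_{1,T}=\zeta+o_P(1)$, so
$$\liminf_{T\to\infty}P(\hat Z_{1,T}>z)\ge P(\mathcal E)/2\ge cz^2\bar\Phi(z).\qquad∎$$

### A.7 Proof of Theorem 5(ii)

Put $\kappa=\operatorname{kl}(\vartheta_1,\vartheta)$ and $\gamma=1/(2q)$. The statements on enrollment below hold almost surely, with constants that may be random.

**Enrollment.** By (9) and the Borel–Cantelli lemma, $N_j[\lambda]=O(\lambda)$ for all $j$. By Lemma 1(b) and the law of the iterated logarithm, (C3) applies to arms 2 and 0 with $d(m)=\lambda^{-o(1)}/(m+1)$. With (8), this gives
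$$N_0[\lambda]=\lambda^{1+o(1)},\qquad\sum_jN_j[\lambda]=\lambda^{1+o(1)}.\tag{14}$$

Fix $\varepsilon\in(0,\kappa)$. Choose a closed neighborhood of $\vartheta$, lying below $\vartheta_1$, on which $|\operatorname{kl}(\vartheta_1,\cdot)-\kappa|<\varepsilon/2$. Consider stages between levels $\lambda/2$ and $\lambda$, for large $\lambda$. By (7) and (14), the control posterior puts mass at most $\exp(-\lambda^{2/3})$ outside this neighborhood. Also $p_1$ is bounded away from zero, because $\hat\theta_1(m)\to\vartheta_1$. So (7) and Lemma 1(a) give, with arm 1 in state $m$,
$$c\,e^{-2(\kappa+\varepsilon)m}\le\Delta(1)\le Ce^{-2(\kappa-\varepsilon)m}+e^{-\sqrt\lambda}.\tag{15}$$

The lower bound in (15), together with (C1) and (8), yields
$$\liminf_{\lambda\to\infty} N_1[\lambda]/\log\lambda\ge\gamma/(\kappa+\varepsilon).$$

For the upper bound take $\lambda=2^k$. Call an assignment to arm 1 between levels $\lambda/2$ and $\lambda$ *excessive* if its current state is at least $(\gamma+\varepsilon)\log\lambda/(\kappa-\varepsilon)$. By (15), the gain is then at most $C\lambda^{-2\gamma-2\varepsilon}$.

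For $h=\infty$, this is eventually below $1/\lambda$, so excessive assignments stop. For $h<\infty$, their integrated intensity between the two levels is at most $C\lambda^{1+h}\lambda^{-2h(\gamma+\varepsilon)}=C2^{-2h\varepsilon k}$. These bounds are summable, and a counting process whose compensator is finite has finitely many jumps. In both cases,
$$\limsup_{\lambda\to\infty} N_1[\lambda]/\log\lambda\le(\gamma+\varepsilon)/(\kappa-\varepsilon).$$

Let $\varepsilon\to0$. By (14), patient $T$ is enrolled between levels $T^{1-o(1)}$ and $T^{1+o(1)}$. Hence $N_{1,T}\sim\gamma\log T/\kappa$ and $N_{0,T}=T^{1+o(1)}$.

**Lower bound on the size.** Let $\Lambda_T$ be the likelihood ratio of the true rates to the same rates with $\vartheta_1$ replaced by $\vartheta$. Under the true rates, $\log\Lambda_T\sim\kappa N_{1,T}\sim\gamma\log T$. A test $\varphi$ with power at least $\pi_0$ therefore has size at least
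$$E[\varphi/\Lambda_T]\ge(\pi_0-o(1))\,T^{-\gamma-\varepsilon}.$$

**A matching test.** Put $v=\hat\theta_0+T^{-1/8}$, and reject when
$$N_{0,T}\ge\sqrt T,\qquad N_{1,T}\le\log^2T,\qquad\hat\theta_1>v,\qquad N_{1,T}\operatorname{kl}(\hat\theta_1,v)\ge(\gamma-\varepsilon)\log T.$$
The power of this test tends to one.

Now take any rates with $\vartheta_1\le\vartheta_0$. By Hoeffding's inequality, rejection with $v<\vartheta_0$ has probability at most $Te^{-2T^{1/4}}$. Rejection with $v\ge\vartheta_0$ requires some $m\le\log^2T$ with $\hat\theta_1(m)>\vartheta_1$ and $m\operatorname{kl}(\hat\theta_1(m),\vartheta_1)\ge(\gamma-\varepsilon)\log T$. By Chernoff's bound, this has probability at most $T^{-\gamma+\varepsilon}\log^2T$.

Since $\varepsilon$ is arbitrary, $\alpha_T=T^{-\gamma+o(1)}$. ∎
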